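# On the continuous spectrum and the chi-square test for Fisher-Snedecor diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square test of Avram, Leonenko and Šuvak for Fisher-Snedecor diffusion sums the squared empirical means of finitely many polynomial eigenfunctions. It is not consistent, and its null distribution changes when parameters are estimated. We continue the sum into the continuous spectrum, up to a frequency $K$, although every new term has infinite expectation. The statistic is still asymptotically chi-square, but with $2K\log n/(\pi\beta)$ degrees of freedom, where $n$ is the sample size. We find its asymptotic distribution for all $K=n^{o(1)}$ bounded away from zero. The chi-square approximation holds if and only if $K=o(\log n)$, and beyond this point Landau's stable law appears. In all regimes the distribution is unaffected by parameter estimation. If $K\to\infty$, the test is consistent against every ergodic alternative with a different marginal distribution, without moment assumptions.

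**Key words.** Chi-square test, Continuous spectrum, Fisher-Snedecor diffusion, Jacobi functions, Landau distribution, Parameter uncertainty.

**Mathematics Subject Classification (2020):** 33C05, 60F05, 60J60, 62G10, 62M02.

## 1 Introduction

**Historical background.** Neyman [16] proposed to test a distribution by summing the squared empirical means of its orthonormal polynomials. Avram, Leonenko and Šuvak [1] carried this idea over to the Fisher-Snedecor diffusion

$$dX_t=-\theta\Big(X_t-\frac{\beta}{\beta-2}\Big)dt+\sqrt{\frac{4\theta}{\alpha(\beta-2)}X_t(\alpha X_t+\beta)}\,dW_t. \tag{1}$$

Here the orthonormal polynomials $F_j$ are eigenfunctions of the generator, with eigenvalues $-\lambda_j$. For a sample $X_1,\dots,X_n$ they obtained

$$\sum_{j=1}^m\tanh\frac{\lambda_j}{2}\Big(\frac1{\sqrt n}\sum_{t=1}^nF_j(X_t)\Big)^2\overset{d}{\to}\chi^2_m. \tag{2}$$

They noted two defects of this test [1, Sections 6.2 and 6.3]. Only finitely many polynomials exist, so the test is not consistent. Moreover, the polynomials are not orthogonal to the score, so (2) fails when $\alpha$ and $\beta$ are estimated. Later work extended the estimation theory to more general moments and non-stationary samples [11, 12]. Bontemps and Meddahi [4] make a finite set of moment conditions robust by projection, which leaves the first defect in place.

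**The question.** The polynomials account only for the spectrum below a cutoff $\Lambda$. The eigenfunctions $F(x,k)$ belonging to the spectrum above $\Lambda$ are also computed in [1], but the test does not use them. *What happens if the sum (2) is continued past the cutoff?*

The functions $F(\cdot,k)$ are centered but have infinite variance, so the usual central limit theorem does not apply. There is also a continuum of them, so it is not clear how many degrees of freedom they should carry.

**A classification of the limit laws.** Let $Q_n$ be the statistic (2) continued over the frequencies $0<k\le K_n$; see (5). We prove that its distribution is asymptotically that of

$$d_n+\sqrt{2d_n}\,Z+\frac{2K_n}{\pi\beta}\,\mathcal L,\qquad d_n=\frac{2K_n}{\pi\beta}(\log n+\kappa). \tag{3}$$

Here $Z$ is standard normal and $\kappa$ is the constant (9). The variable $\mathcal L$ is independent of $Z$ and has Landau's distribution, the totally skewed $1$-stable law with $Ee^{-s\mathcal L}=s^s$ for $s>0$. This gives three regimes.

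| Frequency cutoff | Normalized statistic | Limit |
|---|---|---|
| $K_n/\log n\to0$ | $(Q_n-d_n)/\sqrt{2d_n}$ | $Z$ |
| $K_n/\log n\to t\in(0,\infty)$ | $(Q_n-d_n)/\sqrt{2d_n}$ | $Z+\sqrt{t/(\pi\beta)}\,\mathcal L$ |
| $K_n/\log n\to\infty$ | $\pi\beta(Q_n-d_n)/(2K_n)$ | $\mathcal L$ |

*Table 1. Limit laws when $\inf K_n>0$ and $\log K_n=o(\log n)$.*

The value of $d_n$ is a form of Weyl's law. In the Liouville coordinate the sample fills an interval of length about $(2/\beta)\log n$, and such an interval carries $K/\pi$ modes of frequency below $K$ per unit length. The stable term comes from the largest observations.

**Related results.** Normal limits with logarithmic centering are known for other statistics of independent samples. Examples are the correlation test of exponentiality (Lockhart [14], McLaren and Lockhart [15]) and heavily weighted empirical processes (Csörgő and Horváth [6]). These are the closest precedents of the first row of Table 1. The principle that diverging degrees of freedom can hide parameter estimation, at some cost in local power, goes back at least to Bickel and Rosenblatt [3].

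Two ingredients of our proof are also borrowed. Stable limits with clustered extremes were developed by Davis and Hsing [7]; see also Basrak, Planinić and Soulier [2]. Counting modes through the traces of an operator and of its square is an idea of H. J. Landau [13].

Consistent tests for dependent data can be obtained in other ways, for example from kernel Stein statistics with a bootstrap [5]. We know of no earlier limit theorem for a test built on the continuous spectrum of a Pearson diffusion.

**Contents and main results.** Section 2 collects the spectral facts and defines $Q_n$. Section 3 proves (3) in Theorem 3.1. Section 4 shows that estimating the parameters changes $Q_n$ only by $O_P(1)$ (Theorem 4.1). Section 5 proves consistency (Theorem 5.1) and computes local power. Thus the continuous spectrum removes both defects of (2). The results hold for all $\alpha>2$, $\beta>2$ and $\theta>0$, including the range $\beta\le4$, where (2) is empty. Appendices A and B contain the analytic estimates.

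## 2 General information about the spectrum of Fisher-Snedecor diffusion

### 2.1 Eigenfunctions and the test statistic

Let $X$ be the stationary solution of (1), $\mathcal G$ its generator, and $\mathfrak{fs}(x)\propto x^{\alpha/2-1}(\alpha x+\beta)^{-(\alpha+\beta)/2}$ its marginal density. Put

$$a=\frac\alpha2,\qquad b=\frac\beta2,\qquad c=\frac{2\theta}{\beta-2},\qquad \Lambda=\frac{cb^2}{4},\qquad y=\frac{\alpha x}{\beta}.$$

The spectrum of $-\mathcal G$ in $L^2(\mathfrak{fs})$ consists of the eigenvalues $\lambda_j=cj(b-j)$, $0\le j<\beta/4$, and the half-line $\lambda(k)=\Lambda+ck^2$, $k\ge0$. Since $c(b-1)=\theta\le\Lambda$, every non-zero point of the spectrum is at least $\theta$. The corresponding eigenfunctions are

$$\widetilde F_j(x)={}_2F_1(-j,j-b;a;-y),\qquad \varphi_k(x)={}_2F_1\big(-\tfrac b2+ik,-\tfrac b2-ik;a;-y\big).$$

Let $F_j$ be $\widetilde F_j$ normalized in $L^2(\mathfrak{fs})$. Let $F(x,k)=\nu(k)\varphi_k(x)$, where

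$$\nu(k)^2=\frac{B(a,b)}{2\pi|\mathfrak c(k)|^2},\qquad \mathfrak c(k)=\frac{\Gamma(a)}{2\sqrt\pi}\,\frac{\Gamma(ik)\,\Gamma(\frac12+ik)}{\Gamma(-\frac b2+ik)\,\Gamma(a+\frac b2+ik)}. \tag{4}$$

We use the spectral representation in the following form. The map

$$f\mapsto\Big(\big(E[f(X_0)F_j(X_0)]\big)_{0\le j<\beta/4},\ \big(E[f(X_0)F(X_0,k)]\big)_{k>0}\Big)$$

extends to a unitary map of $L^2(\mathfrak{fs})$ onto $\mathbb R^{\lceil\beta/4\rceil}\oplus L^2((0,\infty),dk)$. It turns $-\mathcal G$ into multiplication by $\lambda_j$ and $\lambda(k)$. This is the Plancherel theorem for the Jacobi transform with indices $(a-1,-a-b)$ [10, Section 2]; compare [1, Theorem 4.1].

**Remark 2.1.** If $\beta/4$ is an integer, the polynomial of that degree is not square integrable, so we require $j<\beta/4$. Also, (4) contains a factor $1/c$ in the spectral measure that is absent from the continuous part displayed in [1].

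For $K>0$ define

$$Q_n(K)=\sum_{1\le j<\beta/4}\tanh\frac{\lambda_j}2\Big(\frac1{\sqrt n}\sum_{t=1}^nF_j(X_t)\Big)^2+\int_0^K\tanh\frac{\lambda(k)}2\Big(\frac1{\sqrt n}\sum_{t=1}^nF(X_t,k)\Big)^2dk. \tag{5}$$

We call a sequence $K_n$ *admissible* if $\inf K_n>0$ and $\log K_n=o(\log n)$, and we write $Q_n=Q_n(K_n)$. Constant sequences are admissible.

### 2.2 Liouville normal form

Let $u(x)=2\operatorname{arcsinh}\sqrt y$ and $U_t=u(X_t)$. The density of $U_t$ is

$$A(u)=\frac{\sinh^{2a-1}(u/2)\cosh^{1-2a-2b}(u/2)}{B(a,b)}\sim\frac{4^b}{B(a,b)}e^{-bu},\qquad u\to\infty.$$

The process $U$ is reversible and solves $dU_t=c(A'/A)(U_t)\,dt+\sqrt{2c}\,dW_t$. Multiplication by $\sqrt A$ carries $-\mathcal G$ to the operator

$$H=c\Big(-\frac{d^2}{du^2}+V+\frac{b^2}4\Big),\qquad V(u)=\frac{(a-1)^2-\frac14}{4\sinh^2(u/2)}-\frac{(a+b)^2-\frac14}{4\cosh^2(u/2)},$$

in $L^2(0,\infty)$. Both boundaries are inaccessible, so $H$ is the Friedrichs extension from $C_c^\infty(0,\infty)$. With $\psi_j=F_j\sqrt A$ and $e_k=F(\cdot,k)\sqrt A$, functions of $H$ have the kernels

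$$f(H)(u,v)=\sum_jf(\lambda_j)\psi_j(u)\psi_j(v)+\int_0^\infty f(\lambda(k))e_k(u)e_k(v)\,dk.$$

Let $\Pi_K$ be the spectral projection of $H$ on $[0,\lambda(K)]$, and $\Pi^0$ the projection on $\sqrt A$. Put

$$w=\tanh(H/2)\,\Pi_K,\qquad T_m=e^{-|m|H}(1-\Pi^0),\qquad M=\sum_{m\in\mathbb Z}T_m.$$

The operator $M$ equals $\coth(H/2)$ on the orthogonal complement of $\sqrt A$. Hence

$$wM=\Pi,\qquad\text{where }\Pi=\Pi_K-\Pi^0. \tag{6}$$

We write $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm. The letter $C$ denotes constants independent of $n$ and $K$.

### 2.3 Mixing

The pair $(U_0,U_m)$ has density $\sqrt{A(u)}\,e^{-mH}(u,v)\sqrt{A(v)}$. Since $\sqrt A$ is integrable, Lemma A.1 shows that the absolute regularity coefficients of $U$ are at most $Ce^{-\theta m}$.

For $f$ with values in a separable Hilbert space and $1\le r\le2$,

$$\Big\|\frac1n\sum_{t=1}^nf(X_t)-Ef(X_0)\Big\|_{L^r}\le Cn^{1/r-1}\|f(X_0)\|_{L^r}. \tag{7}$$

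The case $r=1$ is trivial, the case $r=2$ follows from $\|T_m\|\le e^{-\theta|m|}$, and the others follow by Riesz-Thorin interpolation. The same argument applies to functions of $(X_t,X_{t+1})$.

## 3 Asymptotic distribution of the statistic for known parameters

Let $W$ be a two-sided standard Brownian motion, and put

$$Y=\sum_{m\in\mathbb Z}\exp\big(\sqrt{8\Lambda}\,W_m-4\Lambda|m|\big),\qquad h(\Lambda)=E\log Y. \tag{8}$$

We have $Y\ge1$ and $E\sqrt Y\le\sum_me^{-\Lambda|m|}$. Therefore $h$ is finite and, by uniform integrability, continuous. With Euler's constant $\gamma$, define

$$\kappa=\log\frac{2^{\beta+1}}{\beta B(a,b)}+1-\gamma-h(\Lambda). \tag{9}$$

For large $n$, let $G_n$ be the distribution function of the random variable (3).

**Theorem 3.1.** *For all $\alpha>2$, $\beta>2$, $\theta>0$ and every admissible sequence $K_n$,*

$$\sup_z|P(Q_n\le z)-G_n(z)|\to0.$$

*Proof.* Write $K=K_n$. Define $L$ by $e^{bL}=4^bn/(bB(a,b))$, so that

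$$\frac{b}{nA(u)}=e^{b(u-L)}(1+o(1))\quad\text{uniformly in }u\ge L/2. \tag{10}$$

Put

$$D=KL,\quad \rho=\sqrt D+K,\quad R=\frac{40}{b}\log D,\quad \ell=L-R,\quad I=(0,\ell],\quad J=(\ell,L+R].$$

Then $D\to\infty$, $D=n^{o(1)}$, $R=o(L)$ and $\rho=o(D)$. Moreover,

$$\frac{\sqrt K\,R}{\rho}=\frac{R}{\sqrt L+\sqrt K}\to0. \tag{11}$$

The fluctuations of (3) have order $\rho$. We show that the observations in $I$ produce the normal term and those in $J$ the stable term.

*Step 1: reduction to independent blocks.* Let $\Phi(u)=w^{1/2}(u,\cdot)/\sqrt{A(u)}\in L^2(0,\infty)$. Then

$$Q_n=\Big\|n^{-1/2}\sum_{t=1}^n\Phi(U_t)\Big\|^2.$$

By Lemmas A.1 and B.1(i),

$$\|\Phi(u)\|^2\le CK/A(u)\ \text{ for all }u,\qquad \|\Phi(u)\|^2\le CK^{2a}\ \text{ for }u\le1. \tag{12}$$

For an interval $S$ put $\mu_S=E[\Phi1_S(U_0)]=w^{1/2}(1_S\sqrt A)$ and $\Phi_S=\Phi1_S-\mu_S$. Since $w\sqrt A=0$,

$$\|\mu_S\|^2\le\min\{P(U_0\in S),\,P(U_0\notin S)\}. \tag{13}$$

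If $S$ is bounded and $\mathcal T$ is a finite set of integer times, the covariance operator of $\sum_{t\in\mathcal T}\Phi_S(U_t)$ is

$$w^{1/2}1_S\Big(\sum_{s,t\in\mathcal T}T_{t-s}\Big)1_Sw^{1/2}. \tag{14}$$

Its norm is at most $C|\mathcal T|$, and its trace is at most $C|\mathcal T|K|S|$.

Let $p=\lfloor D^5\rfloor$, $q=\lfloor L^2\rfloor$ and $N=\lfloor n/(p+q)\rfloor$. Choose blocks $\mathcal T_1,\dots,\mathcal T_N$ of $p$ consecutive times, separated by gaps of length $q$. Then $Np/n=1+O(D^{-3})$. Put

$$\xi_r=n^{-1/2}\sum_{t\in\mathcal T_r}\Phi_I(U_t),\qquad \eta_r=n^{-1/2}\sum_{t\in\mathcal T_r}\Phi_J(U_t),\qquad \Xi=\sum_r\xi_r.$$

With probability $1-O(D^{-40})$ all observations lie in $I\cup J$. By (13), $\sqrt n\,\|\mu_{I\cup J}\|=O(D^{-20})$. By (14), the times outside the blocks contribute a vector of norm $O_P(D^{-1})$, and the blocks a vector of norm $O_P(\sqrt D)$. Hence

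$$Q_n=\Big\|\sum_r(\xi_r+\eta_r)\Big\|^2+o_P(1).$$

By absolute regularity, the joint law of the blocks is within total variation distance $CNe^{-\theta q}\to0$ of the product of their laws (see [8]). From now on we take the blocks to be independent.

*Step 2: the normal term.* By (14), the covariance operator of $\Xi$ is

$$\mathcal C=\frac{Np}{n}\,w^{1/2}1_IM_p1_Iw^{1/2},\qquad M_p=\sum_{|m|<p}\Big(1-\frac{|m|}p\Big)T_m.$$

Since $\|M_p-M\|\le C/p$, the traces of $\mathcal C$ and $\mathcal C^2$ differ by $o(1)$ from those of $\mathcal B$ and $\mathcal B^2$, where $\mathcal B=1_Iw1_IM1_I$. By (6),

$$\mathcal B=1_I\Pi1_I-1_Iw1_{I^c}(M-1)1_I. \tag{15}$$

We claim that

$$\|1_Iw1_{I^c}\|_{HS}^2+\|1_I\Pi1_{I^c}\|_{HS}^2\le C(K+\log L),\qquad \|1_I(M-1)1_{I^c}\|^2_{HS}\le C\log L. \tag{16}$$

Indeed, let $f(H)$ be one of these three operators. By Lemma A.2, the rows $1\le u\le\ell-1$ of its kernel contribute at most

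$$C\int_1^{\ell-1}\int_\ell^\infty\frac{dv\,du}{(v-u)^2}\le C\log L.$$

The remaining rows contribute at most $2\sup_uf^2(H)(u,u)$. By Lemma A.1 this is $O(K)$ for $w$ and $\Pi$. It is $O(1)$ for $M-1$, because $(M-1)^2\le Ce^{-H}$.

By (16), the last term of (15) has trace norm $O(\sqrt{(K+\log L)\log L})=o(\rho)$. For any fixed $u_0>0$, Lemmas A.1 and A.2 give

$$\Big|\int_0^\ell\Pi(u,u)\,du-\frac{K\ell}\pi\Big|\le CKu_0+C_{u_0}\big(\log L+\log(2+K)\big).$$

Since $u_0$ is arbitrary, the left side is $o(\rho)$. Finally,

$$\operatorname{Tr}(1_I\Pi1_I)^2=\operatorname{Tr}(1_I\Pi1_I)-\|1_I\Pi1_{I^c}\|^2_{HS}.$$

Altogether,

$$\operatorname{Tr}\mathcal C=K\ell/\pi+o(\rho),\qquad \operatorname{Tr}\mathcal C^2\sim D/\pi,\qquad \|\mathcal C\|\le C. \tag{17}$$

Let $Z_n=(\|\Xi\|^2-\operatorname{Tr}\mathcal C)/\sqrt{2D/\pi}$. For a centered Gaussian vector with covariance $\mathcal C$ in place of $\Xi$, this variable is asymptotically standard normal, by (17) and Lyapunov's theorem.

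To transfer this to $\Xi$, take $f\in C_c^\infty(\mathbb R)$ and put

$$\Theta(z)=f\Big(\frac{\|z\|^2-\operatorname{Tr}\mathcal C}{\sqrt{2D/\pi}}\Big).$$

On the support of $\Theta$ we have $\|z\|\le C\sqrt D$, so its first three derivatives are bounded uniformly in $n$. On $[1,\ell]$ we have $nA\ge D^{40}/C$. Thus (12) gives

$$\|\xi_r\|\le CD^{-14}. \tag{18}$$

Replace the $\xi_r$ one at a time by independent centered Gaussian vectors with the same covariance. In Taylor's formula the terms of order at most two cancel. The total change of $E\Theta(\Xi)$ is therefore at most $CD^{-14}\operatorname{Tr}\mathcal C\to0$. Hence $Z_n\overset d\to Z$.

*Step 3: in $J$ only the diagonal matters.* We have

$$\Big\|\sum_r(\xi_r+\eta_r)\Big\|^2-\|\Xi\|^2=\sum_{r,r'}\langle2\xi_r+\eta_r,\eta_{r'}\rangle.$$

By independence and (14), the sum over $r\ne r'$ has second moment at most

$$2N^2\,\|\operatorname{Cov}(2\xi_1+\eta_1)\|\,E\|\eta_1\|^2\le CKR.$$

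So this sum is $o_P(\rho)$.

In the sum over $r=r'$ we may drop the centering. Indeed, by (13) the vectors subtracted in $\xi_r$ and $\eta_r$ have norm at most $CpD^{20}/n$, so dropping them changes the sum by $O_P(n^{-1+o(1)})$. What remains is a sum over pairs $s,t$ in a common block of the terms

$$\frac{w(U_s,U_t)}{n\sqrt{A(U_s)A(U_t)}}\,\big(2\cdot1_I+1_J\big)(U_s)\,1_J(U_t).$$

The terms with $s\ne t$ have total expected absolute value at most

$$C\sum_{m=1}^p\int_J\int_0^\infty|w(u,v)|\,e^{-mH}(u,v)\,du\,dv\le C\|w1_J\|_{HS}\sum_{m=1}^p\|e^{-mH}1_J\|_{HS}.$$

By Lemma A.1 this is at most

$$C\sqrt{KR}\,\big(p\,P(U_0>\ell)^{1/2}+\sqrt R\big)\le C\sqrt K\,R,$$

which is $o(\rho)$ by (11).

For the terms with $s=t$, Lemma A.2 gives $w(u,u)=K/\pi+O(1)$ on $J$. Also $E[1_J(U_0)/A(U_0)]=2R$. We conclude that

$$Q_n=\|\Xi\|^2+\frac{K}{\pi b}\sum_{r=1}^N\tau_r+o_P(\rho),\qquad \tau_r=\sum_{t\in\mathcal T_r}\frac{b\,1\{U_t>\ell\}}{nA(U_t)}. \tag{19}$$

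*Step 4: the stable term.* Fix $s>0$ and let $g(x)=(1-e^{-sx})/x$. Write $1-e^{-s\tau_1}=\tau_1g(\tau_1)$ and expand the factor $\tau_1$. The density $A$ cancels, and we obtain

$$N\,E[1-e^{-s\tau_1}]=\frac{Np}n\int_{-bR}^\infty g_n(z)\,dz,\qquad g_n(z)=\frac1p\sum_{i\in\mathcal T_1}E\big[g(\tau_1)\mid U_i=L+z/b\big].$$

The function $v(u)=\cosh^b(u/2)$ satisfies $c\,(v''+(A'/A)v')\le-\frac\Lambda2v+C$. This is because the left side divided by $v$ is bounded and tends to $-\Lambda$ at infinity. By Dynkin's formula and reversibility, for all $m\in\mathbb Z$,

$$E\Big[\Big(\frac{b\,1\{U_{i+m}>\ell\}}{nA(U_{i+m})}\Big)^{1/2}\,\Big|\,U_i=L+\frac zb\Big]\le Ce^{z/2-\Lambda|m|/2}+Cn^{-1/2}. \tag{20}$$

The drift of $U$ tends to $-cb$ at infinity. So, given $U_i=L+z/b$, the finite-dimensional distributions of $b(U_{i+m}-U_i)$ converge to those of $\sqrt{8\Lambda}\,W_m-4\Lambda|m|$. The terms of $\tau_1$ with large $|m|$ are negligible by (20), since $p/\sqrt n\to0$.

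By (10), the conditional law of $\tau_1$ therefore converges to that of $e^zY$ whenever the distance from $i$ to both ends of the block tends to infinity. Hence $g_n(z)\to Eg(e^zY)$.

For $z\ge0$ we have $g_n(z)\le Ce^{-z}$, because $g(x)\le1/x$. For $-bR<z<0$ we have $0\le s-g_n(z)\le Ce^{z/2}+Cp/\sqrt n$, by (20) and the bound $s-g(x)\le C\sqrt x$. Since $Rp/\sqrt n\to0$ and $RD^{-3}\to0$, dominated convergence gives

$$N\,E[1-e^{-s\tau_1}]-sbR\ \to\ E\int_{\mathbb R}\big(g(e^zY)-s1\{z<0\}\big)\,dz.$$

The substitution $x=e^zY$ shows that this limit equals

$$\int_0^\infty\frac{1-e^{-sx}-sx1\{x<1\}}{x^2}\,dx-s\,E\log Y=-s\log s+s\big(1-\gamma-h(\Lambda)\big).$$

Put $Z_n'=\sum_r\tau_r-bR-(1-\gamma-h(\Lambda))$. Since the blocks are independent and $R^2/N\to0$, we obtain $Ee^{-sZ_n'}\to s^s$.

*Step 5: asymptotic independence.* Let $\widetilde P$ have density proportional to $e^{-sZ_n'}$ with respect to $P$. Under $\widetilde P$ the blocks are still independent. The law of each block changes in total variation by at most $E[1-e^{-s\tau_1}]\le CR/N$.

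We can therefore couple $P$ and $\widetilde P$ so that on average at most $CR$ blocks differ. By (18),

$$|\widetilde E\,\Theta(\Xi)-E\,\Theta(\Xi)|\le CRD^{-14}\to0.$$

Hence, for all $s>0$ and $f\in C_c^\infty(\mathbb R)$,

$$E\big[f(Z_n)e^{-sZ_n'}\big]\to Ef(Z)\,Ee^{-s\mathcal L}.$$

For $f\ge0$, apply the continuity theorem for moment generating functions to the measures $E[f(Z_n)e^{-Z_n'};Z_n'\in dz]$. It gives $E[f(Z_n)f_1(Z_n')]\to Ef(Z)\,Ef_1(\mathcal L)$ for every $f_1\in C_c(\mathbb R)$. Thus $(Z_n,Z_n')\overset d\to(Z,\mathcal L)$.

By (9), $d_n=\frac K{\pi b}\big(bL+1-\gamma-h(\Lambda)\big)\sim D/\pi$. So (17) and (19) give

$$Q_n=d_n+\sqrt{2d_n}\,Z_n+\frac{2K}{\pi\beta}Z_n'+o_P(\rho).$$

Along any subsequence on which $K/\rho$ converges, $Q_n$ and (3) have the same continuous limit law after centering by $d_n$ and division by $\rho$. Pólya's theorem completes the proof. ∎

**Corollary 3.1.** *Let $K_n$ be admissible. The limits in Table 1 hold. If $K_n=o(\log n)$, then*

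$$\sup_z\big|P(Q_n\le z)-P\big(\chi^2_{2K_n\log n/(\pi\beta)}\le z\big)\big|\to0.$$

*Otherwise no sequence of chi-square laws approximates the law of $Q_n$ in this sense.*

*Proof.* The ratio of the coefficients of $\mathcal L$ and $Z$ in (3) is asymptotic to $\sqrt{K_n/(\pi\beta\log n)}$, which gives the table. If $K_n=o(\log n)$, the constant $\kappa$ contributes $o(\sqrt{d_n})$, and the chi-square approximation follows.

Since $Q_n\to\infty$ in probability, any approximating chi-square laws have diverging degrees of freedom and are asymptotically normal. By convergence of types, this is impossible along a subsequence belonging to the second or third row of the table. ∎

**Remark 3.1.** In the chi-square regime the degrees of freedom depend on neither $\alpha$ nor $\theta$. In the other regimes the serial dependence enters only through $h(\Lambda)$, which measures the clustering of extreme observations.

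## 4 Statistical test with estimated parameters

### 4.1 Perturbation of the statistic

We treat errors in the parameters together with small distortions of the data, which are needed in Section 5.2. Fix $\zeta\in C_c^\infty(0,\infty)$ and define three functions in $L^2(\mathfrak{fs})$:

$$s_1=-\partial_\alpha\log\mathfrak{fs},\qquad s_2=-\partial_\beta\log\mathfrak{fs},\qquad s_3=-(x\zeta\,\mathfrak{fs})'/\mathfrak{fs}.$$

For $\vartheta\in\mathbb R^3$ put $s_\vartheta=\sum_l\vartheta_ls_l$. In this section $w$ acts on $L^2(\mathfrak{fs})$, and $O_P(n^{x+})$ means $O_P(n^{x+\varepsilon})$ for every $\varepsilon>0$.

**Proposition 4.1.** *Let $K_n$ be admissible. Let $\vartheta$ and $\hat\theta$ be random, with $|\vartheta|=O_P(n^{-1/2+})$ and $\hat\theta-\theta=O_P(n^{-\eta})$ for some $\eta>0$. Let $Q_n'$ be the statistic (5) computed with parameters $(\alpha+\vartheta_1,\beta+\vartheta_2,\hat\theta)$ from the data $X_te^{\vartheta_3\zeta(X_t)}$. Then*

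$$Q_n'=Q_n+n\langle s_\vartheta,ws_\vartheta\rangle+O_P(\sqrt n\,|\vartheta|)+o_P(1). \tag{21}$$

*Proof.* Let $\mathbf f(x;\vartheta)\in\mathbb R^{\lfloor\beta/4\rfloor}\oplus L^2(0,K)$ have the coordinates $\widetilde F_j$, $1\le j\le\beta/4$, and $\varphi_k$, $0<k\le K$. These are taken with the perturbed parameters and evaluated at $xe^{\vartheta_3\zeta(x)}$. Put $\mathbf S(\vartheta)=n^{-1/2}\sum_t\mathbf f(X_t;\vartheta)$.

By Lemma B.1(iii), the first two derivatives of $\mathbf f$ in $\vartheta$ have norm at most $CK^4(1+x)^{3b/4}$. This envelope lies in $L^{5/4}(\mathfrak{fs})$. We also have

$$E\,\partial_l\mathbf f(X_0;0)=E[\mathbf f(X_0;0)\,s_l(X_0)].$$

For $l=1,2$ this follows by differentiating the identity that the eigenfunctions are centered. For $l=3$ it follows by integration by parts. Taylor's formula and (7) with $r=5/4$ now give

$$\mathbf S(\vartheta)=\mathbf S(0)+\sqrt n\sum_l\vartheta_l\,E[\mathbf f(X_0;0)s_l(X_0)]+O_P(n^{-1/5+}). \tag{22}$$

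We have $Q_n=\mathfrak q(\mathbf S(0))$, where $\mathfrak q$ is the diagonal quadratic form with weights $\tanh(\lambda_j/2)/E\widetilde F_j^2$ and $\tanh(\lambda(k)/2)\nu(k)^2$. The weight of $j=\beta/4$, if present, is zero. All weights are at most $n^{o(1)}$, and $Q_n=O_P(n^{0+})$.

Substitute (22) into $\mathfrak q$. The remainder contributes $o_P(1)$, and the second term contributes $n\langle s_\vartheta,ws_\vartheta\rangle$. The cross term is

$$2\sqrt n\sum_l\vartheta_l\cdot n^{-1/2}\sum_t(ws_l)(X_t).$$

Each $ws_l$ is centered and bounded in $L^2(\mathfrak{fs})$ uniformly in $K$. By (7), the cross term is $O_P(\sqrt n\,|\vartheta|)$. Thus $\mathfrak q(\mathbf S(\vartheta))$ equals the right side of (21).

It remains to replace the weights by their perturbed values. There are three kinds of coordinates.

*The coordinates $j<\beta/4$ and $k>n^{-1/4}$.* By (4) and the standard bounds for $\Gamma'/\Gamma$, the logarithmic derivatives of the weight at $k$ with respect to the parameters are $O(\log(2+k)+1/k)$, locally uniformly. Those of the polynomial weights are bounded. All these weights change by a factor $1+O_P(n^{-1/4+})+O_P(n^{-\eta})$, so the effect is $o_P(1)$.

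*The coordinates $k\le n^{-1/4}$.* Both the old and the new weights are bounded. By Lemma B.1(ii) and (7) with $r=7/4$, this part of $\mathbf S(0)$ has norm $O_P(n^{1/14-1/8})$. This part of the other terms in (22) has norm $O_P(n^{-1/8+})$. So its contribution is $o_P(1)$ with either set of weights.

*The coordinate $j=\beta/4$, if this is an integer.* The new weight is zero if $\vartheta_2\le0$. If $\vartheta_2>0$, the squared norm of $\widetilde F_j$ is at least $C^{-1}\int_C^\infty x^{-1-\vartheta_2/2}dx$, so the new weight is $O(\vartheta_2)$. By (7) and (22), this coordinate of $\mathbf S(\vartheta)$ is $O_P(n^{1/14})$. Its contribution is again $o_P(1)$. ∎

### 4.2 Level of the test

Let $\widehat Q_n$ and $\widehat G_n$ be $Q_n$ and $G_n$ evaluated at estimators $(\hat\alpha,\hat\beta,\hat\theta)$. For $0<\delta<1$, the test rejects when $\widehat G_n(\widehat Q_n)>1-\delta$.

**Theorem 4.1.** *Let $K_n$ be admissible. Suppose that $\hat\alpha-\alpha$ and $\hat\beta-\beta$ are $O_P(n^{-1/2})$, and that $\hat\theta-\theta=O_P(n^{-\eta})$ for some $\eta>0$. Then:*

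*(i) $\widehat Q_n=Q_n+O_P(1)$, and Theorem 3.1 and Corollary 3.1 hold for $\widehat Q_n$;*

*(ii) the test has asymptotic level $\delta$.*

*Proof.* Part (i) follows from Proposition 4.1 with $\vartheta_3=0$, since $\rho\to\infty$.

For (ii), continuity of $\kappa$ gives $\hat d_n-d_n=o_P(\rho)$. The two scale coefficients in (3) are estimated with relative error $o_P(1)$. Hence $\sup|\widehat G_n-G_n|\to0$ in probability, and $\widehat G_n(\widehat Q_n)$ is asymptotically uniform. ∎

**Remark 4.1.** The moment estimators of $\alpha$ and $\beta$ in [1] have the required rate when $\beta>8$. Suitable estimators exist for all $\beta>2$. With $\Psi=\Gamma'/\Gamma$,

$$E\log X_0=(\Psi(a)-\log a)-(\Psi(b)-\log b),\qquad \operatorname{Var}\log X_0=\Psi'(a)+\Psi'(b).$$

Since $(\Psi-\log)'>0$ and $\Psi''<0$, this map of $(a,b)$ is injective with non-vanishing Jacobian. Matching these two moments therefore gives $\sqrt n$-consistent estimators. For $\theta$, use

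$$e^{-\theta}=\frac{\operatorname{Cov}(X_1,1\{X_0>1\})}{\operatorname{Cov}(X_0,1\{X_0>1\})}.$$

By (7) with $1<r<\min(2,b)$, the empirical version converges at a polynomial rate.

## 5 Power of the test

### 5.1 Consistency

Under an alternative, the functions $F(\cdot,k)$ need not be integrable, so the ergodic theorem cannot be applied to (5). We use instead an inequality that holds for arbitrary data. Let $\Omega$ be a compact subset of $(2,\infty)^2\times(0,\infty)$.

**Proposition 5.1.** *For each $f_0\in C_c^\infty(0,\infty)$ there are constants $C$ and $K_*$ with the following property. For all parameters in $\Omega$, all $K\ge K_*$ and all positive data $x_1,\dots,x_n$,*

$$\Big|\frac1n\sum_{t=1}^nf_0(x_t)-\int f_0\,\mathfrak{fs}\,dx\Big|\le C\Big(\sqrt{\frac{Q_n(K)}n}+\frac1K\Big).$$

*Proof.* All constants below are uniform on $\Omega$. Let $\sigma$ be the measure with mass $1/(n\sqrt{A(u(x_t))})$ at each point $u(x_t)$. Put $\sigma_i=\sigma([i,i+1))$ and $\mathcal M^2=\sum_{i\ge1}\sigma_i^2<\infty$. Fix an integer $m$ with $2m\ge a+1$ throughout $\Omega$, and write $\|f\|_*=\|(1+H)^mf\|$.

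Let $f\in C_c^\infty(0,\infty)$ and $K\ge1$. All weights in (5) are at least $\tanh(\theta/2)$, so the Cauchy-Schwarz inequality gives

$$\Big|\int\Pi_Kf\,d\sigma-\langle f,\sqrt A\rangle\Big|\le C\|f\|\sqrt{Q_n/n}.$$

Let $g=f-\Pi_Kf=\int_K^\infty\hat f(k)e_k\,dk$, where $\hat f(k)=\int fe_k\,du$. By Lemma A.1,

$$\sum_{i\ge1}\sup_{[i,i+1]}g^2\le C(\|g\|^2+\|g'\|^2)\le C\langle g,(1+H)g\rangle\le CK^{-2}\|f\|_*^2.$$

By Lemma B.1(i),

$$\sup_{(0,1]}\frac{|g|}{\sqrt A}\le C\int_K^\infty|\hat f(k)|\,k^{a-1/2}\,dk\le CK^{a-2m}\|f\|_*\le CK^{-1}\|f\|_*.$$

Combining the three estimates,

$$\Big|\int f\,d\sigma-\langle f,\sqrt A\rangle\Big|\le C\|f\|_*\Big(\sqrt{\frac{Q_n}{n}}+\frac{1+\mathcal M}K\Big). \tag{23}$$

We now use the positivity of $\sigma$ to bound $\mathcal M$. Suppose that $\mathcal M>0$. Choose $\chi\in C_c^\infty(-\frac12,\frac32)$ with $\chi\ge1_{[0,1]}$, and let $f=\mathcal M^{-1}\sum_{i\ge1}\sigma_i\,\chi(\cdot-i)$. Then $\int f\,d\sigma\ge\mathcal M$. Also $\|f\|_*\le C$, because $V$ and its derivatives are bounded on $[\frac12,\infty)$. So (23) yields

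$$\mathcal M\le C\Big(1+\sqrt{\frac{Q_n}{n}}+\frac{1+\mathcal M}{K}\Big).$$

For $K\ge K_*$ the term $C\mathcal M/K$ can be absorbed on the left, which gives $\mathcal M\le C(1+\sqrt{Q_n/n})$. Now apply (23) to $f=f_0\sqrt A$. ∎

**Theorem 5.1.** *Let $X_1,X_2,\dots$ be any positive, strictly stationary, ergodic sequence. Suppose that its marginal law is not a Fisher-Snedecor law with parameters in $\Omega$. If $K_n\to\infty$, then almost surely*

$$\liminf_{n\to\infty}\ \inf_\Omega\frac{Q_n}{n}>0.$$

*If $K_n$ is also admissible, the test of Section 4.2 is consistent for any estimators with values in $\Omega$.*

*Proof.* By compactness there are $\varepsilon>0$ and finitely many $f_i\in C_c^\infty(0,\infty)$ such that $\max_i|Ef_i(X_1)-\int f_i\,\mathfrak{fs}\,dx|\ge\varepsilon$ throughout $\Omega$. Apply the ergodic theorem and Proposition 5.1 to these functions. For the last claim, note that the critical values are $n^{o(1)}$ uniformly on $\Omega$. ∎

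For example, take $K_n=\log\log n$ and refer $\widehat Q_n$ to the chi-square table with $2K_n\log n/(\pi\hat\beta)$ degrees of freedom. This test is both consistent and robust against parameter uncertainty.

### 5.2 Local alternatives

**Corollary 5.1.** *Let the parameters be known, $K_n\to\infty$ and $K_n=o(\log n)$. Compute $Q_n'$ from the data $X_te^{\varepsilon_n\zeta(X_t)}$, where $X$ is the stationary diffusion and $n\varepsilon_n^2/\sqrt{2d_n}\to t_0\in[0,\infty)$. Then*

$$\frac{Q_n'-d_n}{\sqrt{2d_n}}\overset d\to Z+t_0\,\big\langle s_3,\tanh(-\mathcal G/2)\,s_3\big\rangle.$$

*Proof.* Apply Proposition 4.1 with $\vartheta=(0,0,\varepsilon_n)$ and Corollary 3.1. The operator $w$ converges strongly to $\tanh(-\mathcal G/2)$. ∎

**Remark 5.1.** Robustness therefore has a price: a smooth distortion is detected at size $(K_n\log n)^{1/4}n^{-1/2}$, rather than $n^{-1/2}$. Also, the term neglected in the chi-square approximation has relative order $\sqrt{K_n/\log n}$, which decreases slowly, whereas $G_n$ retains it. We make no claim about finite-sample accuracy, or about cutoffs that grow like a power of $n$.

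## Appendix A. Estimates of spectral kernels

**Lemma A.1.** *Locally uniformly in the parameters, $\|f'\|^2\le C\langle f,(1+H)f\rangle$ on the form domain of $H$. Moreover, for $u,v>0$ and $m\ge1$,*

$$\Pi_K(u,u)\le C(1+K),\qquad e^{-H}(u,u)\le C,\qquad |T_m(u,v)|\le Ce^{-\theta m}.$$

*Proof.* Since $a>1$, we have $V(u)\ge-c_0u^{-2}-C$ with some $c_0<\frac14$. Hardy's inequality gives the first claim on $C_c^\infty(0,\infty)$, and it extends by closure.

For $f$ in the range of $\Pi_K$ it follows that

$$f(u)^2\le2\|f\|\,\|f'\|\le C(1+K)\|f\|^2.$$

Taking $f=\Pi_K(u,\cdot)$ bounds $\Pi_K(u,u)$. Summing over unit intervals in $k$ then bounds $e^{-H}(u,u)$. Finally, $T_m(u,u)\le e^{-\theta(m-1)}e^{-H}(u,u)$ and $T_m(u,v)^2\le T_m(u,u)T_m(v,v)$. ∎

**Lemma A.2.** *Let $f$ be a real function on the spectrum such that $f_c(k)=f(\lambda(k))$ is integrable. Suppose that $\sup|f|$ and the total variation of $f_c$ are at most $C_0$. Then for $u,v\ge u_0>0$,*

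$$|f(H)(u,v)|\le\frac C{|u-v|},\qquad \Big|f(H)(u,u)-\frac1\pi\int_0^\infty f_c\,dk\Big|\le\frac Cu+Ce^{-u}\int_0^\infty\frac{|f_c(k)|}{1+k}\,dk,$$

*where $C$ depends only on $C_0$, $u_0$ and the parameters.*

*Proof.* We use the Harish-Chandra series. Write $V(u)=\sum_{r\ge1}v_re^{-ru}$, where $|v_r|\le Cr$. The equation $-\psi''+V\psi=k^2\psi$ has the solution $e^{iku}m(k,u)$, where $m=\sum_{r\ge0}m_re^{-ru}$ and

$$m_0=1,\qquad r(r-2ik)\,m_r=\sum_{s=1}^rv_s\,m_{r-s}.$$

Let $k>0$, and let $k'$ be complex with $|k'-k|\le(1+k)/8$. Then $|r-2ik'|\ge\max\{r/2,(1+k)/4\}$. The first lower bound and induction give $|m_r(k')|\le Ce^{u_0r/2}$. Inserting this in the recursion and using the second lower bound gains a factor $(1+k)^{-1}$ for $r\ge1$. Together with Cauchy's estimate, this gives

$$|m(k,u)-1|\le\frac{Ce^{-u}}{1+k},\qquad |\partial_km(k,u)|\le\frac{Ce^{-u}}{(1+k)^2},\qquad u\ge u_0.$$

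The connection formula for ${}_2F_1$ at infinity [9, Section 2.10] and the duplication formula for $\Gamma$ give

$$e_k(u)=\sqrt{2/\pi}\,\operatorname{Re}\big(e^{iku+i\omega(k)}m(k,u)\big),\qquad \omega=\arg\mathfrak c.$$

By (4),

$$\omega'(k)=\operatorname{Re}\big[\Psi(ik)+\Psi(\tfrac12+ik)-\Psi(-\tfrac b2+ik)-\Psi(a+\tfrac b2+ik)\big].$$

This is bounded near $0$, since the polar parts are purely imaginary. It is $O(k^{-2})$ at infinity, since $\operatorname{Re}\Psi(s+ik)=\log k+O(k^{-2})$ for real $s$. So $\omega$ and $m(\cdot,u)$ have bounded variation, uniformly in $u\ge u_0$.

Now

$$\pi\,e_k(u)e_k(v)=\operatorname{Re}\Big[e^{ik(u-v)}m(k,u)\overline{m(k,v)}+e^{ik(u+v)+2i\omega(k)}m(k,u)m(k,v)\Big].$$

Multiply by $f_c$ and integrate by parts in $k$. The first term contributes $O(1/|u-v|)$ and the second $O(1/(u+v))$. On the diagonal the first term is $|m|^2=1+O(e^{-u}/(1+k))$. The finitely many functions $\psi_j$ decay exponentially and contribute $O(1/(u+v))$. ∎

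## Appendix B. Bounds for the hypergeometric eigenfunctions

**Lemma B.1.** *The following bounds hold locally uniformly in the parameters.*

*(i) $\nu(k)\le C(1+k)^{a-1/2}$, and $|F(x,k)|\le C(1+k)^{a-1/2}$ when $u(x)\le1$.*

*(ii) $|\varphi_k|+|\partial_u\varphi_k|\le C(1+k)(1+u)e^{bu/2}$. Moreover, $E\varphi_k(X_0)=0$, and $E\widetilde F_j(X_0)=0$ for $1\le j<b$.*

*(iii) For small $\vartheta$, take $\varphi_k$ with parameters $(\alpha+\vartheta_1,\beta+\vartheta_2)$ and evaluate it at $xe^{\vartheta_3\zeta(x)}$. This function and its first two derivatives in $\vartheta$ are bounded by $C(1+k)^3(1+x)^{3b/4}$. For $\widetilde F_j$ with $j\le\beta/4$, the same holds with the bound $C(1+x)^{3b/4}$.*

*Proof.* The bound on $\nu$ follows from Stirling's formula for $k\ge1$, and from $|\Gamma(-\frac b2+ik)|\le C/k$ for $k\le1$.

Let $(a,b)$ now range over a small complex neighborhood of its true value. As a function of $u$, $\varphi=\varphi_k$ solves

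$$\varphi''+\mathfrak p\,\varphi'+\Big(k^2+\frac{b^2}4\Big)\varphi=0,\qquad \mathfrak p=\big(a-\tfrac12\big)\coth\frac u2-\big(a+b-\tfrac12\big)\tanh\frac u2,$$

with $\varphi(0)=1$ and $\varphi'(0)=0$. Since $\operatorname{Re}\mathfrak p\ge-C$, the function $\mathcal E=|\varphi|^2+|\varphi'|^2/(1+k^2)$ satisfies $\mathcal E'\le C\mathcal E$. Hence $|\varphi|\le C$ and $|\varphi'|\le C(1+k)$ on $(0,1]$. This proves (i).

For $u\ge1$, the function $\psi=\varphi\sqrt A$ satisfies

$$\psi(u)=\psi(1)\cos k(u-1)+\psi'(1)\frac{\sin k(u-1)}k+\int_1^u\frac{\sin k(u-t)}k\,V(t)\psi(t)\,dt.$$

Since $V(t)=O(e^{-t})$, Gronwall's inequality applied to $|\psi(u)|/u$ gives $|\psi|\le C(1+k)u$. Differentiating the integral equation gives $|\psi'|\le C(1+k)$. This proves the bound in (ii), with $\operatorname{Re}b$ in the exponent. The means vanish because $A\,\mathcal Gf=c(Af')'$, and for these eigenfunctions $Af'$ tends to zero at both ends.

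For (iii), note that $y\partial_y=\tanh(u/2)\,\partial_u$. By (ii) and the differential equation,

$$|(y\partial_y)^i\varphi|\le C(1+k)^3(1+u)e^{u\operatorname{Re}b/2},\qquad i=0,1,2.$$

Cauchy's estimate bounds the derivatives of these functions in $(a,b)$. The quantity $\log y$ depends on $\vartheta$ with bounded derivatives, and $e^u\asymp1+x$. The chain rule gives (iii) if the neighborhood is small enough. The statement for the polynomials is immediate. ∎
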